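# How much power can be lost by discarding controls in rare events?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few controls per case are commonly thought to be nearly as good as all of them. We determine the largest asymptotic power loss from keeping a fixed number $s$ of randomly chosen controls per case, for second-order kernel statistics such as the distance covariance. We assume a fourth-moment condition, and that cases and controls have nearly the same covariance in feature space. At level $\alpha$, in fixed or growing dimension, the loss is then at most $2\Phi(z/\sqrt{s+1})-1$, where $z=\Phi^{-1}(1-\alpha/2)$. This bound cannot be lowered, even for the univariate distance covariance. The worst case is therefore of order $s^{-1/2}$ rather than $s^{-1}$, and it equals $0.576$ when $\alpha=0.05$ and $s=5$. If the leading eigenvalue of the covariance is repeated, the sharp bound is $1-\alpha^{1/(s+1)}$. We also show that shrinking the leading eigenvalue, given a consistent leading eigenvector, restores a uniform loss of order $s^{-1}$. The main tools are two sharp inequalities for Gaussian quadratic forms.

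## 1. INTRODUCTION

In rare event data, a small number $n_1$ of *cases* is accompanied by a much larger number $n_0$ of *controls*. Keeping only $s$ controls per case is a standard economy. Its classical justification is that the relative efficiency is $s/(s+1)$ (Ury, 1975), and related results hold for logistic regression (Wang, 2020).

Huang, Wang and Zhu (2025) developed this idea for independence testing. Their rescaled independence test (RIT) is a two-sample U-statistic computed from all observations. Their boosted independence test (BIT) uses all cases and about $sn_1$ controls. They give rules for choosing $s$ for first-order statistics, and their numerical studies suggest that $s\ge5$ is enough. For second-order statistics they analyze power only in a high-dimensional regime with a normal limit, because in general the limit involves infinitely many unknown eigenvalues. We ask how much power the BIT can lose, whatever those eigenvalues are. Relative efficiency does not settle this: it counts the additional cases needed to recover the power, and these are usually unavailable.

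A toy example shows what can happen. Let $X=B_1+\varepsilon B_2$, where $B_1$ and $B_2$ are independent Bernoulli$(1/2)$ variables among the controls. We apply the distance covariance at level $0.05$ with $s=5$, and let first $n_1\to\infty$ and then $\varepsilon\to0$.

Scenario 1. (Coarse signal) Among the cases, $B_1$ has a bias of order $n_1^{-1/2}$. Both tests behave like two-sided normal tests, and the largest power loss is about $0.08$.

Scenario 2. (Fine signal) Among the cases, $B_2$ has a bias of order $(\varepsilon n_1)^{-1/2}$. For a suitable constant, the power of the RIT tends to $1$ and that of the BIT tends to $0.424$.

We prove that, under conditions (C1) and (C2) below, Scenario 2 is the worst case for every $\alpha$ and $s$. We also compute the worst case for a fixed continuous characteristic kernel on a compact set, and we modify the BIT so that its loss is uniformly $O(1/s)$.

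The limit laws we need are of a familiar kind. Local power of quadratic statistics was studied by Neuhaus (1976) and Gretton et al. (2012). Huang, Liu, Duncan and Gandy (2023) gave Gaussian approximations valid in any dimension, and Wei, Jalali and Sutherland (2026) obtained limits for arbitrarily unequal sample sizes. The difficulty lies in comparing two noncentral quadratic forms uniformly over their weights. Götze et al. (2019) proved dimension-free comparison bounds, but their constants are unspecified and the bounds degenerate as the covariance approaches rank one, which is where our worst case lies. The closest sharp result we know is the S-inequality (Kwapień and Sawa, 1993; Latała and Oleszkiewicz, 1999), which concerns dilations of a centered set. We extend its ellipsoidal case to shells, and show that shells control shifts of the mean. Single-crossing arguments cannot be taken for granted here, since they can fail for weighted sums of $\chi_1^2$ variables (Yu, 2017).

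Section 2 states the results, Section 3 evaluates the bounds, and Section 4 concludes. All proofs are in the Appendices.

## 2. POWER LOSS OF THE BOOSTED INDEPENDENCE TEST

### 2.1. Notations and Background

The controls and the cases are independent i.i.d. samples from distributions $F$ and $G$ on $\mathbb R^p$. Independence of feature and label means $G=F$. We consider kernels of the form
$$h(x_1,x_2;y_1,y_2)=\sum_{i,j=1}^2\rho(x_i,y_j)-2\rho(x_1,x_2)-2\rho(y_1,y_2),\qquad \rho(x,y)=\tfrac14\|\psi(x)-\psi(y)\|^2,$$
where $\psi$ maps into a separable Hilbert space. This covers the rescaled distance and projection covariances of Huang, Wang and Zhu (2025), and the maximum mean discrepancy (Sejdinovic et al., 2013).

Let $T(m)$ be the average of $h$ over all pairs among $m$ controls and all pairs of cases. The RIT is $T=T(n_0)$. The BIT retains each control independently with probability $sn_1/n_0$. If $N$ controls are retained, it equals
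$$T_{\rm S}=\binom{sn_1}{2}^{-1}\binom N2\,T(N).$$
Each test rejects when its statistic exceeds its own $(1-\alpha)$-quantile under $G=F$. We write $\mathrm{Pow}(\cdot)$ for the power. Throughout, $\alpha\in(0,1)$ and $s\ge1$ are fixed, $z=\Phi^{-1}(1-\alpha/2)$, $n_1\to\infty$ and $n_1/n_0\to0$. Unless stated otherwise, $p,\psi,F$ and $G$ may depend on $n_1$.

Assume $\mathrm E\|\psi(X)\|^2<\infty$ under $F$ and $G$. Let $\bar\psi_F,\bar\psi_G$ be the means of $\psi(X)$, and let $\Sigma=\Sigma_F$ and $\Sigma_G$ be its covariance operators. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and we assume $\xi_{0,2}=\operatorname{tr}\Sigma^2>0$. We use two conditions.

(C1) For $P=F$ and for $P=G$, if $X,X'$ are independent with law $P$, then $\mathrm E\langle\psi(X)-\bar\psi_P,\psi(X')-\bar\psi_P\rangle^4=o(n_1\xi_{0,2}^2)$.

(C2) $\operatorname{tr}\{(\Sigma_G-\Sigma)^2\}=o(\xi_{0,2})$.

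Neither condition forces a normal limit. Both hold for the mixtures $G=(1-\Delta)F+\Delta G_0$ with $\Delta\to0$, if $\psi,F,G_0$ are fixed and $\|\psi(X)\|$ has a fourth moment under $F$ and $G_0$.

Let $\theta=n_1^{1/2}(\bar\psi_G-\bar\psi_F)$ and $\Gamma\sim N(0,\Sigma)$. Then $Q=\|\Gamma\|^2=\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables. Let $t$ be the $(1-\alpha)$-quantile of $Q$, and define
$$\Pi(\delta)=\mathrm P\big(\|\Gamma+\delta^{1/2}\theta\|^2>t\big),\qquad\delta\ge0.$$

**Proposition 1.** (Gaussian approximation of the powers) *Under (C1) and (C2),*
$$\mathrm{Pow}(T)=\Pi(1)+o(1),\qquad \mathrm{Pow}(T_{\rm S})=\Pi\{s/(s+1)\}+o(1).$$

The proof, in Appendix C.1, is a standard Lindeberg argument, as in Huang, Liu, Duncan and Gandy (2023). It remains to find how steeply $\Pi$ can rise.

### 2.2. Two Inequalities for Gaussian Quadratic Forms

In this subsection $\Sigma$ is any nonzero trace-class covariance operator and $0<r<1$. Define
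$$\ell(r)=\sup_{d\ge0}\mathrm P(t-d<Q\le t-rd).$$
This is the largest value that $\Pi(1)-\Pi(r)$ would take if the signal only added a constant $\delta d$ to $Q$.

**Theorem 1.** (The least favorable signal) *For every $\theta$, we have $0\le\Pi(1)-\Pi(r)\le\ell(r)$.*

The proof is in Appendix C.2. A signal along an eigenvector with a tiny eigenvalue acts almost as a constant. Theorem 1 says that no other direction is more sensitive to subsampling.

**Theorem 2.** (The largest shell probability) *We have*
$$\ell(r)\le2\Phi\big(z\sqrt{1-r}\big)-1.$$
*If $\lambda_1=\lambda_2$, then $\ell(r)\le1-\alpha^{1-r}$.*

The proof is in Appendix C.3. Equality holds for $Q=\chi_1^2$ and $Q=\chi^2_2$, respectively. For the single value $d=t$, the first bound is the S-inequality for ellipsoids. For $d<t$ the event is a shell, which is not convex, and a different argument is needed.

### 2.3. Worst-Case Power Loss

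We now return to the RIT and the BIT.

**Theorem 3.** (The power loss of $T_{\rm S}$)

*(1) Under (C1) and (C2),*
$$\limsup\{\mathrm{Pow}(T)-\mathrm{Pow}(T_{\rm S})\}\le2\Phi\Big(\frac z{\sqrt{s+1}}\Big)-1.\tag{2.1}$$
*The right side cannot be lowered, even for the distance covariance with $p=1$ and with $F$ not depending on $n_1$.*

*(2) If also $\lambda_1=\lambda_2$, the right side can be replaced by $1-\alpha^{1/(s+1)}$, and by no smaller number.*

*(3) Let $\psi$ be fixed and continuous on a compact set $\mathcal X$. Suppose it is characteristic, meaning that $P\mapsto\bar\psi_P$ is injective on distributions on $\mathcal X$. Let $F$ be fixed, with infinite support in $\mathcal X$. Then*
$$\lim_{n_1\to\infty}\ \sup_G\{\mathrm{Pow}(T)-\mathrm{Pow}(T_{\rm S})\}=\ell\{s/(s+1)\},$$
*where the supremum is over all distributions $G$ on $\mathcal X$.*

The proof is in Appendix C.4. Part (3) applies to the distance covariance with bounded features. Its right side depends only on the null limit law, so it requires no model for the cases.

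**Remark: (Selection of $s$)** By part (1), a limiting loss of at most $\epsilon\in(0,1)$ is guaranteed for all problems satisfying (C1) and (C2) if and only if
$$s\ge\big[z/\Phi^{-1}\{(1+\epsilon)/2\}\big]^2-1.$$
The order $s^{-1/2}$ in (2.1) describes the worst case over problems. For one fixed $\Sigma$ of rank at least two, $Q$ has a bounded density $f$, and integration gives $\ell(r)\le\log(1/r)\sup_{v>0}vf(t-v)$. The loss is then $O(1/s)$, but no constant works for all $\Sigma$.

### 2.4. Boosted Independence Test with a Shrunken Kernel

In Scenario 2, subsampling inflates the noise along the leading eigenvector. This raises the critical value above a signal that is itself almost free of noise. It suggests reducing the weight of that one direction. For a unit vector $e$, put
$$\psi^*(x)=\psi(x)-\Big(1-\sqrt{\tfrac{s}{s+1}}\Big)\langle\psi(x),e\rangle e,$$
and let $T^*_{\rm S}$ be the BIT built from $\psi^*$.

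**Theorem 4.** (The power of $T_{\rm S}^*$) *Assume (C1) and (C2), and let the distance from $e$ to the leading eigenspace of $\Sigma$ tend to zero. There is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\limsup|\mathrm{Pow}(T)-\mathrm{Pow}(T^*_{\rm S})|\le C_\alpha/(s+1).$$

The proof is in Appendix C.5. Here $T$ is the original full-sample test. The order $s^{-1/2}$ is therefore caused by reusing the same kernel on the subsample. For fixed $\psi$ and $F$, one may take $e$ to be a leading eigenvector of the sample covariance of a separate, growing pilot sample of controls. By the law of large numbers, the theorem then applies conditionally on the pilot.

## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates the two sharp bounds of Theorem 3. The entries come from the formulas and are not simulated.

*Table 1: Largest limiting power loss of the BIT at level $0.05$.*

| $s$ | 2 | 5 | 20 | 50 | 100 | 1000 |
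|---|---|---|---|---|---|---|
| Arbitrary eigenvalues | 0.742 | 0.576 | 0.331 | 0.216 | 0.155 | 0.049 |
| $\lambda_1=\lambda_2$ | 0.632 | 0.393 | 0.133 | 0.057 | 0.029 | 0.003 |

Guaranteeing a loss of at most $0.05$ takes $976$ controls per case in general, and $58$ when $\lambda_1=\lambda_2$. For comparison, a normal limit gives $\Pi(\delta)=\Phi(c\delta-1.645)$, whose largest loss at $s=5$ is about $0.14$. The configurations that approach the bounds are extreme, so the table is consistent with the small losses simulated by Huang, Wang and Zhu (2025).

## 4. CONCLUDING REMARKS

Under (C1) and (C2), we found the exact worst-case limiting power loss from subsampling controls in second-order kernel tests, and a change of kernel that improves its order. Theorems 1 and 2 also apply to any other test with limiting power $\Pi(\delta)$, where $\delta$ is proportional to the sample size.

Three questions remain. First, our statistical results are asymptotic and use null quantiles as critical values; finite-sample bounds for permutation tests would be useful. Second, we have not found the sharp bound when the leading eigenvalue has multiplicity three or more, or the best constant in Theorem 4. Third, with several rare classes, subsampling no longer multiplies the covariance by a scalar, so that setting needs a separate analysis.

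## SUPPLEMENTARY MATERIAL

## Appendix A. Useful Lemmas

Let $H$ be the distribution function of $\chi^2_1$, so that $H(z^2)=1-\alpha$. Summands in distributional identities are independent. We use three published facts.

(F1) Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a log-concave density has a log-concave survival function, and a convex function of a Gaussian vector has a log-concave distribution function.

(F2) The convolution of a unimodal law with a log-concave density is unimodal (Ibragimov, 1956).

(F3) Let a Gaussian vector have any mean and covariance eigenvalues $a_1\ge a_2\ge\cdots$. The density of its squared norm is at most $C(\sum_{j\ge1}a_j^2)^{-1/4}(\sum_{j\ge2}a_j^2)^{-1/4}$, with $C$ absolute (Götze et al., 2019, Theorem 2.6).

**Lemma 1.** *Let $\nu_0(du)=\{\pi u(2u-1)^{1/2}\}^{-1}du$ on $(1/2,\infty)$. For $\zeta\ge0$ and $0\le\lambda\le1$,*
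$$\Big(\frac{1+2\lambda\zeta}{1+2\zeta}\Big)^{1/2}=\lambda^{1/2}+\int\frac u{u+\zeta}(1-2\lambda u)_+^{1/2}\,\nu_0(du).\tag{A.1}$$
*If $0<\lambda<1<b$, there are a finite positive measure $\nu_1$ on $[1/2,1/(2\lambda)]$ and an absolutely continuous probability measure $\nu_2$ on $(0,\infty)$ such that*
$$\Big(\frac{1+2\zeta}{1+2\lambda\zeta}\Big)^{1/2}=\lambda^{-1/2}-\int\frac{\nu_1(du)}{u+\zeta},\qquad\Big\{\frac{1+2\zeta}{(1+2\lambda\zeta)(1+2b\zeta)}\Big\}^{1/2}=\int\frac{u\,\nu_2(du)}{u+\zeta}.\tag{A.2}$$

*Proof.* Each left side $f$ is analytic off the negative axis, has only square-root singularities, and equals $f(\infty)+O(|\zeta|^{-1/2})$ at infinity. Cauchy's formula gives
$$f(\zeta)=f(\infty)-\frac1\pi\int_0^\infty\frac{\operatorname{Im}f(-u+i0)}{u+\zeta}\,du.$$
At $-u+i0$, a factor $(1+2a\zeta)^{\pm1/2}$ has argument $\pm\pi/2$ if $2au>1$, and $0$ if $2au<1$. This gives (A.1) and the signs in (A.2). Setting $\zeta=0$ shows that $\nu_2$ has mass one. ∎

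In terms of Laplace transforms, (A.1) says that $Z^2$ has the law of $M_\lambda+\lambda Z^2$. Here $M_\lambda$ has an atom of mass $\lambda^{1/2}$ at zero and is otherwise a mixture of exponentials with rates above $1/2$. Taking $\lambda=0$ gives $1-H(x)=\int e^{-ux}\nu_0(du)$ for $x\ge0$.

The next lemma is a noncentral version of a property used by Yamazato (1978). Splitting off a mixture of exponentials is also the device of Kwaśnicki (2020).

**Lemma 2.** *Let $g$ be the density of $R=\sum_{j=1}^k(a_j^{1/2}Z_j+b_j)^2$, where $k\ge3$, $a_1\ge\cdots\ge a_k>0$ and $b_1=b_2=0$.*

*(1) If $a_1=a_2$, then $g$ is log-concave and $e^{x/(2a_2)}g(x)$ is nondecreasing.*

*(2) If $k\ge5$, $t>0$ and $\beta=g'(t)/g(t)\ge0$, then $g'\ge\beta g$ on $(-\infty,t]$.*

*Proof.* (1) Let $R'$ be the sum over $j\ge3$. Since $a_2(Z_1^2+Z_2^2)$ is exponential,
$$2a_2e^{x/(2a_2)}g(x)=\mathrm E\{e^{R'/(2a_2)}I(R'\le x)\},$$
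which is nondecreasing. The right side is proportional to $\int I\{R'(y)\le x\}\exp\{R'(y)/(2a_2)-\|y\|^2/2\}\,dy$. The integrand is log-concave in $(x,y)$, because $R'$ is convex and $a_j\le a_2$ for $j\ge3$. Now apply (F1).

(2) The characteristic function is $O(|\zeta|^{-5/2})$, so $g$ has a bounded continuous derivative on $\mathbb R$. Write $R$ as $a_1M_{a_2/a_1}+R^\circ$, where $R^\circ$ has $a_1$ replaced by $a_2$. Take $\beta'\in(-1/(2a_1),\beta)$ and multiply both laws by $e^{-\beta'x}$. The first becomes a finite measure consisting of an atom at zero and a nonincreasing density. The second stays integrable and, by (1), log-concave. By (F2), $e^{-\beta'x}g(x)$ is unimodal. Its derivative at $t$ is positive, so it is nondecreasing on $(-\infty,t]$. Let $\beta'\uparrow\beta$. ∎

The following comparison with $\chi_1^2$ is the main step toward Theorem 2.

**Lemma 3.** *Let $K$ be the distribution function of $Q=\sum_{j=1}^k\lambda_jZ_j^2$, where $k\ge3$ and $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_k>0$. Put $W=H^{-1}\circ K$ on $(0,\infty)$ and $W=0$ elsewhere. Then $\min(W',1)$ is nondecreasing on $\mathbb R$.*

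*Proof.* The function $W$ is smooth on $(0,\infty)$, with $W'>0$. To the right of zero, $K(x)^2/x^k$ and $H(x)^2/x$ are power series with positive constant terms. Hence so is $W(x)/x^k$. It follows that $W'(0)=0$ and that $W''(x)>0$ for small $x>0$.

Write $\lambda=\lambda_2$, and let $Q^\circ$ be $Q$ with $\lambda_1$ replaced by $\lambda$. Let $g$ and $S$ be its density and survival function. By Lemma 2(1) and (F1), $S$ is log-concave and $g+2\lambda g'\ge0$ on $(0,\infty)$. Since $k\ge3$, $g$ is continuous and $g(0)=0$.

Step 1. (Convexity until the slope reaches one) Suppose $x_0$ is the first positive zero of $W''$, and that $W'(x_0)=1/b<1$. Put $a=x_0-bW(x_0)<x_0$ and
$$D(x)=K(x)-H\{(x-a)/b\}.$$
On $(-\infty,x_0]$ the function $W$ is convex and so lies above its tangent $(x-a)/b$. Thus $D\ge0$ there. Since $W''(x_0)=0$, we also have $D(x)=O(|x-x_0|^3)$.

Let $\Theta$ be the signed measure whose Laplace transform is the first function in (A.2). Convolution with $\Theta$ takes the law of $Q$ to that of $Q^\circ$. It takes the law of $bZ^2$ to the mixture of exponentials with mixing measure $\nu_2$. Convolving $D$ with $\Theta$ therefore gives, for $x>a$,
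$$S(x)=\int e^{-u(x-a)}\nu_2(du)+\int\Big\{\int_{-\infty}^xe^{-u(x-v)}D(v)\,dv\Big\}\nu_1(du)-\lambda^{-1/2}D(x).$$
Replace the upper limit $x$ by $x_0$ and drop the last term. This yields
$$S(x)=\int e^{-ux}\omega(du)+O(|x-x_0|^3),$$
where
$$\omega(du)=e^{ua}\nu_2(du)+\Big\{\int_{-\infty}^{x_0}e^{uv}D(v)\,dv\Big\}\nu_1(du).$$
The measure $\omega$ is positive and is not a point mass. By the Cauchy–Schwarz inequality, $(\log S)''(x_0)>0$, which contradicts log-concavity. Hence $W''>0$ on $(0,x_1)$, where $x_1=\inf\{x:W'(x)\ge1\}\in(0,\infty]$.

Step 2. (An identity at slope one) Now let $x_0$ be any point with $W'(x_0)=1$. Put $w=W(x_0)$, $a=x_0-w$ and $D(x)=K(x)-H(x-a)$. Then
$$D(x_0)=D'(x_0)=0,\qquad D''(x_0)=H'(w)W''(x_0).$$
Let $\beta=g(x_0)/S(x_0)$ and $R=S'+\beta S$. By log-concavity, $R\ge0$ on $(-\infty,x_0]$. Since $R(x_0)=0$, we have $R'(x_0)\le0$. Also $\beta\le1/(2\lambda)$, because $e^{x/(2\lambda)}g(x)$ is nondecreasing.

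Define $R_u(x)=\int_0^\infty ue^{-uv}R(x-v)\,dv$. Then $R_u(x_0)\ge0$ and $R_u'=u(R-R_u)$. Write $\partial=d/dx$. Since $Q$ has the law of $M_\lambda+Q^\circ$, (A.1) gives
$$(\partial+\beta)(1-K)=\lambda^{1/2}R+\int R_u\,(1-2\lambda u)_+^{1/2}\,\nu_0(du).$$
For any real $\gamma$, apply $(\partial+\gamma)(\partial+\beta)$ to $D=\{1-H(\cdot-a)\}-(1-K)$ at $x_0$. We obtain
$$D''(x_0)=-\lambda^{1/2}R'(x_0)+\int(\gamma-u)B(u)\,\nu_0(du),\tag{A.3}$$
where
$$B(u)=(\beta-u)e^{-uw}-(1-2\lambda u)_+^{1/2}R_u(x_0).$$

Step 3. (The slope does not return below one) Clearly $B(u)<0$ for $u>\beta$. For $0\le u<\beta$, let $\tilde g$ equal $g$ up to $x_0$ and $g(x_0)e^{-\beta(v-x_0)}$ at $v>x_0$. This is a continuous probability density, and $\tilde g+2\lambda\tilde g'\ge0$ almost everywhere. Integration by parts gives
$$R_u(x_0)=g(x_0)+(\beta-u)\int_0^{x_0}e^{u(v-x_0)}g(v)\,dv=(\beta-u)\int_0^\infty e^{u(v-x_0)}\tilde g(v)\,dv.$$
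A second integration by parts gives $B(u)=(\beta-u)e^{-uw}\{1-\Psi(u)\}$, where
$$\Psi(u)=e^{-ua}(1-2\lambda u)^{-1/2}\int_0^\infty e^{uv}\{\tilde g(v)+2\lambda\tilde g'(v)\}\,dv.$$
Each of the three factors is log-convex, and $\Psi(0)=1$. Thus $\{u\in[0,\beta):\Psi(u)\le1\}$ is an interval containing zero. Choose $\gamma$ to be its supremum. Then $(\gamma-u)B(u)\ge0$ for almost all $u>0$, with strict inequality for $u>\beta$. By (A.3), $W''(x_0)>0$.

So $W'-1$ has a positive derivative at each of its zeros, and therefore $W'>1$ on $(x_1,\infty)$. Together with Step 1, this proves the lemma. ∎

## Appendix B. Detailed Discussion of the Examples

1\. The toy example. For $x\ge0$, take $\psi(x)=2I_{[0,x]}\in L^2(\mathbb R)$, so that $\rho(x,y)=|x-y|$. For fixed $\varepsilon\in(0,1)$, (C1) and (C2) hold in both scenarios. The function $\Gamma$ equals a single standard normal variable $Z$ on $(\varepsilon,1)$. It has variance $3/4$ on $(0,\varepsilon)\cup(1,1+\varepsilon)$ and vanishes elsewhere. Hence $Q\to Z^2$ in distribution and $t\to z^2$ as $\varepsilon\to0$.

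In Scenario 1, let $\mathrm P(B_1=1)=(1+cn_1^{-1/2})/2$ among the cases. Then $\theta$ equals $c$ on $(\varepsilon,1)$ and $c/2$ on the two short intervals. So $\Pi(\delta)\to\mathrm P(|Z+\delta^{1/2}c|>z)$.

In Scenario 2, let $\mathrm P(B_2=1)=(1+\Delta)/2$ among the cases, with $\Delta=z\{2/(\varepsilon n_1)\}^{1/2}$. Then $\theta$ equals $n_1^{1/2}\Delta/2$ on the two short intervals and vanishes elsewhere, so $\|\theta\|^2=z^2$. Consequently $\|\Gamma+\delta^{1/2}\theta\|^2=Z^2+\delta z^2+O_p(\varepsilon^{1/2})$, and
$$\Pi(1)\to1,\qquad\Pi\{s/(s+1)\}\to\mathrm P\{Z^2>z^2/(s+1)\}.$$
The difference tends to the right side of (2.1).

2\. A repeated eigenvalue. Take $\psi(x)=(x_1,x_2,\varepsilon x_3)$ and $F=N(0,I_3)$. Let $G$ shift the third coordinate so that $\|\theta\|^2=2\log(1/\alpha)$. Conditions (C1) and (C2) hold. As $\varepsilon\to0$, we have $t\to2\log(1/\alpha)$ and $\Pi(\delta)\to\alpha^{1-\delta}$ for $0\le\delta\le1$. The loss tends to $1-\alpha^{1/(s+1)}$.

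## Appendix C. Proof of Theorems

### Appendix C.1. Proof of Proposition 1

Rescale $\psi$ so that $\xi_{0,2}=1$. It suffices to show that every subsequence has a further subsequence along which the claim holds.

Step 1. (Expansion) Let $m$ be deterministic, with $1+n_1/m\to\tau<\infty$. For each of the $m+n_1$ observations, let $A_i$ be its image under $\psi$ minus its expectation. Put $w_i=n_1^{-1/2}$ for a case and $w_i=-n_1^{1/2}/m$ for a control. Then $\sum_i w_i^2\to\tau$ and $\max_i|w_i|=O(n_1^{-1/2})$. Expanding $h$ gives
$$n_1T(m)=\|\theta\|^2+2\sum_iw_i\langle\theta,A_i\rangle+\sum_{i\ne j}w_iw_j\langle A_i,A_j\rangle+o_p(1).\tag{C.1}$$
The two sums are centered and have variance $O(1+\|\theta\|^2)$. So if $\|\theta\|\to\infty$, then $n_1T(m)\to\infty$ in probability. This uses only $\operatorname{tr}\Sigma_G^2=O(1)$. In Steps 2 and 3 we assume $\|\theta\|^2\to d<\infty$.

Step 2. (Gaussian replacement) Replace the $A_i$ one at a time by independent Gaussian vectors $\Gamma_i$ with the same covariances. The polynomial in (C.1) depends on $A_i$ only through $2w_i\eta_i$, where $\eta_i=\langle A_i,\theta+\sum_{j\ne i}w_jA_j\rangle$. The replacement preserves the first two moments of $\eta_i$ given the other vectors.

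Since $\langle x,y\rangle^4$ is a nonnegative positive definite kernel, independent vectors $A,B$ with independent copies $A',B'$ satisfy
$$(\mathrm E\langle A,B\rangle^4)^2\le\mathrm E\langle A,A'\rangle^4\,\mathrm E\langle B,B'\rangle^4.\tag{C.2}$$
Each factor on the right is $o(n_1)$ for an original vector, by (C1). It is $O(1)$ for a Gaussian vector and for the constant $\theta$. Conditioning on $A_i$ and expanding the fourth power, we get $\mathrm E\eta_i^4=o(n_1)$ and $\mathrm E\eta_i^2=O(1)$, uniformly over all stages of the replacement. Hence $\mathrm E|\eta_i|^3=o(n_1^{1/2})$.

For a test function with three bounded derivatives, the total Taylor error is thus $o(n_1^{1/2})\sum_i|w_i|^3=o(1)$. Moreover, $\sum_iw_i^2\|\Gamma_i\|^2$ has variance $O(1/n_1)$. So $n_1T(m)$ has the same limit laws as
$$\|\widetilde\Gamma+\theta\|^2-\operatorname{tr}\widetilde\Sigma,\qquad\widetilde\Gamma\sim N(0,\widetilde\Sigma),\qquad\widetilde\Sigma=\Sigma_G+(n_1/m)\Sigma.$$

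Step 3. (The limit law) This variable has mean $\|\theta\|^2$. For $k\ge2$, its $k$th cumulant is
$$2^{k-1}(k-1)!\{\operatorname{tr}\widetilde\Sigma^k+k\langle\theta,\widetilde\Sigma^{k-1}\theta\rangle\}.$$
The cumulants change by $o(1)$ if $\theta$ changes by $o(1)$, or if $\widetilde\Sigma$ changes by $o(1)$ in Hilbert–Schmidt norm. By (C2), we may therefore replace $\widetilde\Sigma$ by $\tau\Sigma$ in them.

Let $\theta_j$ be the coordinates of $\theta$ along the eigenvectors of $\Sigma$. Pass to a subsequence on which $\lambda_j\to\lambda_j^\circ$ and $\theta_j\to\theta_j^\circ$ for every $j$. Since $\lambda_j\le j^{-1/2}$, the cumulants converge to those of
$$d+\sum_j\big\{\tau\lambda_j^\circ(Z_j^2-1)+2(\tau\lambda_j^\circ)^{1/2}\theta_j^\circ Z_j\big\}+\tau\Big\{2-2\sum_j(\lambda_j^\circ)^2\Big\}^{1/2}Z_0.$$
This law has a moment generating function near zero, so it is determined by its moments. It is therefore the limit of both $n_1T(m)$ and $\tau\|\Gamma+\tau^{-1/2}\theta\|^2-\tau\operatorname{tr}\Sigma$. It has no atoms, and its support is an interval.

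Step 4. (The powers) Applied with $G=F$, Step 3 shows that the null quantiles of these two variables have the same finite limit. Hence the power of $T(m)$ is $\Pi(1/\tau)+o(1)$. This also holds when $\|\theta\|\to\infty$, since both then tend to one. For the RIT, $\tau=1$. For the BIT, $N$ is independent of the observations and $N/(sn_1)\to1$ in probability. Conditioning on $N$ and using Slutsky's theorem gives the same limit laws with $\tau=1+1/s$. ∎

### Appendix C.2. Proof of Theorem 1

We first reduce to finite dimension. Truncate an eigenbasis of $\Sigma$ and perturb the eigenvalues, adding coordinates if necessary. This gives problems with $k\ge3$ positive eigenvalues in which the laws of $\|\Gamma+\delta^{1/2}\theta\|^2$ converge to the original ones. The limiting distribution functions are continuous, so the convergence is uniform. That of $Q$ is strictly increasing on $(0,\infty)$, so $t$ converges. Hence $\Pi(\delta)$ and $\ell(r)$ converge. We can arrange $\lambda_1>\lambda_2$, or retain $\lambda_1=\lambda_2$ when it holds. This reduction is also used in Appendices C.3 and C.5.

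The argument differentiates in the weights, which adds independent exponential variables. This device comes from Székely and Bakirov (2003).

Step 1. (An enlarged problem) For $\mu,d\ge0$, let $L(\mu,d)$ have Laplace transform $\exp\{-d\zeta/(1+2\mu\zeta)\}$. For $\mu>0$ it is compound Poisson, with intensity $d/(2\mu)$ and jumps $\mu\chi_2^2$. For $\mu=0$ it is the constant $d$. Also, $(\mu^{1/2}Z+d^{1/2})^2$ has the law of $\mu Z^2+L(\mu,d)$. This already shows that $\Pi$ is nondecreasing.

For $\mu\in[0,\lambda_1]$ and $d_1,\dots,d_k\ge0$, define
$$Q_\delta=Q+\sum_{j=1}^kL(\lambda_j\wedge\mu,\delta d_j),\qquad J=\mathrm P(Q_r\le t)-\mathrm P(Q_1\le t).$$
For $\mu=\lambda_1$ and $d_j=\theta_j^2$, we have $J=\Pi(1)-\Pi(r)$. For $\mu=0$, we have $J\le\ell(r)$. The function $J$ is continuous and is positive somewhere. By Markov's inequality, $J\le e^t\exp\{-r\sum_jd_j/(1+2\lambda_1)\}$. So $J$ attains a positive maximum, and it suffices to exclude a maximizer with $\mu>0$.

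Step 2. (Conditions at a maximizer) Suppose there is such a maximizer. Lowering $\mu$ to $\max\{\lambda_j\wedge\mu:d_j>0\}$ changes none of the laws. We may therefore assume $d=\sum_{j:\lambda_j\ge\mu}d_j>0$. The terms with $\lambda_j\ge\mu$ combine into $L(\mu,\delta d)$. We can vary $d$ in both directions, and decrease $\mu$ slightly, without affecting the other terms. The law of $L(\mu,\delta d)$ is smooth in these parameters in total variation.

Let $g_\delta$ be the density of $Q_\delta+\mu\chi_4^2$, and let $K_\delta$ be the distribution function of $Q_\delta$. Differentiating Laplace transforms gives
$$\partial_dK_\delta=-\delta(g_\delta+2\mu g_\delta'),\qquad\partial_d^2K_\delta=\delta^2g_\delta',\qquad\partial_\mu K_\delta=2\delta d\,g_\delta'.$$
At the maximizer, $\partial_dJ=0$, $\partial_d^2J\le0$, and the left derivative $\partial_\mu J$ is nonnegative. These conditions read
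$$r^2g_r'(t)\le g_1'(t)\le rg_r'(t),\qquad g_1(t)-rg_r(t)=2\mu\{rg_r'(t)-g_1'(t)\}\ge0.\tag{C.3}$$
Since $0<r<1$, the first chain forces $\beta=g_r'(t)/g_r(t)\ge0$.

Step 3. (Contradiction) The function $g_r$ is the density of
$$\sum_{j:\lambda_j\ge\mu}\lambda_jZ_j^2+\mu\chi_3^2+\{\mu^{1/2}Z_0+(rd)^{1/2}\}^2+\sum_{j:\lambda_j<\mu}\{\lambda_j^{1/2}Z_j+(rd_j)^{1/2}\}^2.$$
The two largest weights can be assigned to central terms. Lemma 2(2) therefore gives $g_r'-\beta g_r\ge0$ on $(-\infty,t]$. This continuous function does not vanish identically on $(0,t)$, because $g_r(0)=0<g_r(t)$.

Now $g_1(x)=\mathrm Eg_r(x-L)$, where $L=\sum_jL\{\lambda_j\wedge\mu,(1-r)d_j\}$. The variable $L$ is nonnegative and gives positive probability to every open interval in $(0,\infty)$. Hence $g_1'(t)-\beta g_1(t)>0$. Using the second part of (C.3),
$$g_1'(t)>\beta g_1(t)\ge\beta rg_r(t)=rg_r'(t).$$
This contradicts the first part. ∎

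### Appendix C.3. Proof of Theorem 2

By scaling and the reduction in Appendix C.2, we may work in the setting of Lemma 3. Then $W(t)=z^2$. Fix $d>0$, and put $\kappa=1-r$ and $a=t-d$. We must show that
$$K(a+\kappa d)-K(a)\le H(\kappa z^2).$$
Since $\chi_1^2$ has a decreasing density, it gives probability at most $H(v)$ to any interval of length $v$.

If $d\le z^2$, condition on $Z_2,\dots,Z_k$. The probability is then at most $H(\kappa d)\le H(\kappa z^2)$.

If $d>z^2$, the slope $\sigma=\{W(t)-W(a)\}/d$ is at most $z^2/d<1$. By Lemma 3, once $W'$ exceeds $\sigma$ it stays above $\sigma$. So $W(x)-\sigma x$ is first nonincreasing and then nondecreasing. It takes equal values at $a$ and $t$, and hence
$$W(a+\kappa d)\le W(a)+\sigma\kappa d\le W(a)+\kappa z^2.$$
Thus $K(a+\kappa d)-K(a)$ is the $\chi_1^2$ probability of an interval of length at most $\kappa z^2$. This proves the first bound, since $H(\kappa z^2)=2\Phi(z\kappa^{1/2})-1$.

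If $\lambda_1=\lambda_2$, then $1-K$ is log-concave by Lemma 2(1) and (F1). Therefore
$$1-K(a+\kappa d)\ge\{1-K(a)\}^r\alpha^\kappa\ge\{1-K(a)\}\alpha^\kappa,$$
and so $K(a+\kappa d)-K(a)\le1-\alpha^\kappa$. ∎

### Appendix C.4. Proof of Theorem 3

The bounds in (1) and (2) follow from Proposition 1 and Theorems 1 and 2, with $r=s/(s+1)$. Appendix B shows that they are sharp. We now prove (3). Condition (C1) holds for every sequence of $G$, because $\psi$ is bounded.

Step 1. (Upper bound) Take any sequence of $G$. Along a subsequence with $\|\theta\|\to\infty$, both powers tend to one by Step 1 of Appendix C.1. Along a subsequence with $\theta$ bounded, $\bar\psi_G\to\bar\psi_F$. Compactness and injectivity then give $G\to F$ weakly. The map $x\mapsto\psi(x)\otimes\psi(x)$ is continuous in Hilbert–Schmidt norm, so (C2) holds. Proposition 1 and Theorem 1 bound the limiting loss by $\ell(r)$.

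Step 2. (Lower bound) The operator $\Sigma$ has infinite rank. Otherwise $\psi(X)$ would lie almost surely in a finite-dimensional space. As $F$ has infinite support, there would be a bounded $f$, not almost surely zero, with $\int f\,dF=0$ and $\int f\psi\,dF=0$. For small $c>0$, the distribution $(1+cf)\,dF$ would contradict injectivity.

Let $e_j$ be a unit eigenvector for $\lambda_j>0$, fix $d\ge0$, and put
$$dG=\big\{1+(d/n_1)^{1/2}\lambda_j^{-1}\langle\psi-\bar\psi_F,e_j\rangle\big\}\,dF.$$
For large $n_1$ this is a distribution. It satisfies (C2), and $\theta=d^{1/2}e_j$. By Proposition 1, its limiting loss is $\Pi(1)-\Pi(r)$. As $j\to\infty$, we have $\|\Gamma+\delta^{1/2}\theta\|^2\to Q+\delta d$ in probability. So this loss tends to $\mathrm P(t-d<Q\le t-rd)$. Take the supremum over $d$. ∎

### Appendix C.5. Proof of Theorem 4

Put $r=s/(s+1)\ge1/2$. Below, $C$ denotes constants depending only on $\alpha$.

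Step 1. (Reduction) Passing from $\psi$ to $\psi^*$ applies a linear map with singular values in $[r^{1/2},1]$, so (C2) is preserved. It replaces $\langle x,y\rangle$ by $\langle x,y\rangle-(1-r)\langle x,e\rangle\langle y,e\rangle$, so (C1) is preserved by (C.2). Thus Proposition 1 applies to $T^*_{\rm S}$. By Steps 3 and 4 of its proof, we may take $e$ to be an exact leading eigenvector.

As in Appendix C.2, we may assume finitely many positive eigenvalues, with $e$ the first coordinate vector. Scale so that $\sum_j\lambda_j^2=1$, and put $\Lambda=(\sum_{j\ge2}\lambda_j^2)^{1/2}\in(0,1)$. For $v\in[1/2,1]$, define
$$V=(\lambda_1^{1/2}Z_1+v^{1/2}\theta_1)^2+\sum_{j\ge2}\big[\{(\lambda_j/v)^{1/2}Z_j+\theta_j\}^2-\lambda_j/v\big].$$
Let $q_v$ be its $(1-\alpha)$-quantile when $\theta=0$. By Chebyshev's inequality, $|q_v|\le C$. The probability $\mathrm P(V>q_v)$ is the Gaussian power of $T$ at $v=1$, and that of $T^*_{\rm S}$ at $v=r$. Since $1-r=1/(s+1)$, it suffices to bound its derivative in $v$ by $C$.

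Let $f_\theta$ and $f_\theta^+$ be the densities of $V$ and $V+\lambda_1\chi_2^2$. Put
$$\eta=\sum_{j\ge2}\big\{v^{-2}\lambda_j(Z_j^2-1)+v^{-3/2}\lambda_j^{1/2}\theta_jZ_j\big\},$$
so that $-\eta$ is the derivative in $v$ of the sum in $V$. For $x$ near $q_v$, the event $\{V\le x\}$ is a nondegenerate ellipsoid that moves smoothly with $v$ and $x$. Differentiating its probability gives
$$\partial_v\mathrm P(V\le x)=-\theta_1^2f_\theta^+(x)+f_\theta(x)\,\mathrm E(\eta\mid V=x).\tag{C.4}$$
The first term is computed like $\partial_dK_\delta$ in Appendix C.2. Densities and conditional expectations are the continuous versions given by surface integrals.

Step 2. (Weighted density bounds) Put $c=1/32$ and $\varsigma=\Lambda+\Lambda^{1/2}\|\theta\|$. Then $\eta/\varsigma$ has variance at most $32$, and its coefficients of $Z_j^2$ are at most $4$. The Gaussian moment generating function gives
$$\mathrm Ee^{\pm2c\eta/\varsigma}\le C,\qquad\mathrm Ee^{-2cV}\le Ce^{-c\|\theta\|^2/2}.$$
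By the Cauchy–Schwarz inequality, $\mathrm Ee^{\pm c\eta/\varsigma-cV}\le Ce^{-c\|\theta\|^2/4}$.

Reweight the law of the $Z_j$ in proportion to $e^{\pm c\eta/\varsigma-cV}$. They remain independent and normal, with variances in $[1/2,2]$. By (F3), the density of $V$ under either new law is at most $C\Lambda^{-1/2}$. Since $1+|y|\le c^{-1}(e^{cy}+e^{-cy})$ and $|q_v|\le C$, it follows that
$$f_\theta(q_v)\,\mathrm E(1+|\eta|/\varsigma\mid V=q_v)\le C\Lambda^{-1/2}e^{-c\|\theta\|^2/4}.\tag{C.5}$$
For $V+\lambda_1\chi_2^2$, reweight by $e^{-c(V+\lambda_1\chi_2^2)}$ instead. The eigenvalue $\lambda_1$ now occurs three times, so both sums in (F3) are bounded below by an absolute constant. Therefore
$$f_\theta^+(q_v)\le Ce^{-c\|\theta\|^2/4}.\tag{C.6}$$

Step 3. (The critical value) Let $\theta=0$, and let $\tilde q_v\le C$ be the $(1-\alpha/2)$-quantile of $V$. The distribution function of $V$ is log-concave by (F1), so
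$$\frac{f_0(q_v)}{1-\alpha}\ge\frac{\log(1-\alpha/2)-\log(1-\alpha)}{\tilde q_v-q_v}\ge\frac1C.$$
By (C.4), $dq_v/dv=-\mathrm E(\eta\mid V=q_v)$ at $\theta=0$. There $\varsigma=\Lambda$, so (C.5) gives $|dq_v/dv|\le C\Lambda^{1/2}$.

Step 4. (Conclusion) For arbitrary $\theta$, combining (C.4)–(C.6) with Step 3 yields
$$\Big|\frac d{dv}\mathrm P(V\le q_v)\Big|\le C\big\{\|\theta\|^2+(\varsigma+\Lambda^{1/2})\Lambda^{-1/2}\big\}e^{-c\|\theta\|^2/4}\le C(1+\|\theta\|^2)e^{-c\|\theta\|^2/4}\le C.$$
Integrating over $v\in[r,1]$ completes the proof. ∎
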